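# The Counterfactual Calculus on Binary Variables: Exponential and Quasi-Polynomial Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual calculus of Correa and Bareinboim reduces queries to data with three rules, one of which tests d-separation in an ancestral multi-world network. We study how many networks a derivation needs when the variables are known to be binary and the models are positive. Some conditional queries on $n$ variables are identifiable from observational data but need $2^{\Omega(n)}$ networks, even if the other two rules and all probability manipulations are free. For a given graph of bidirected edges, the worst case is its number of minimal separators, up to a linear factor. Queries with only factual evidence behave differently. Given at most $k$ distributions, including the observational one, their worst case is $n^{\log_2k+O(1)}$ for each fixed $k$, and an effect of treatment on the untreated gives the lower bound. The lower bounds also apply to derivation length and use no complexity assumption.

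## 1. Introduction

Would the patients who declined a treatment have recovered had they taken it? No study observes this directly. An answer rests on assumptions, and a derivation records which ones were used. Its size therefore measures how much has to be checked before the answer can be trusted.

Correa & Bareinboim (2025) provide two tools for such derivations. The *ancestral multi-world network* (AMWN) tests a counterfactual independence with one graph, where the method of Shpitser & Pearl (2007) may build exponentially many. The *ctf-calculus* combines these tests with consistency and exclusion. Their completeness theorem states that identifiable queries have derivations, but it does not bound their size. We show that for binary variables it cannot be strengthened to give derivations of polynomial length.

The first part of this paper defines the *independence cost* of a query, which bounds from below the number of AMWNs in every derivation. The cost is defined through models, so it does not depend on how the probability axioms are formalized. The second part bounds its worst case from above and below.

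The closest earlier results concern other tasks. Local Markov properties can list exponentially many independences (Richardson, 2003; Jeong et al., 2025), and causal discovery can require exponentially many tests (Franquesa Monés et al., 2026). These counts concern a whole model, whereas identifying a causal effect uses only polynomially many of its constraints. Kivva et al. (2026) show that do-calculus derivations may not exist when only partial margins are recorded. Park & Lee (2026) prove that recognizing impossible counterfactuals from a partial ancestral graph is coNP-complete. We know of no earlier superpolynomial lower bound on the independences needed to identify one counterfactual in a known diagram.

Our contributions are the following.

1. **Counterfactual evidence:** an exponential lower bound, which also applies to deriving informative bounds on the query, and a determination of the worst-case cost for every confounding graph, to within one.
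2. **Factual evidence:** quasi-polynomial upper and lower bounds in which the exponent of $n$ is $\log_2k+O(1)$.

The hard queries use the fact that the domains are binary. We claim no lower bound under the convention that identification must hold for all finite domains at once, as in Park & Lee (2026). Our upper bounds concern the independence cost and do not bound the length of the remaining algebra. Proofs are in the appendices.

**Definitions and Background.** Let $\mathcal G$ be an acyclic causal diagram on a set $\mathbf V$ of $n$ binary variables. The *c-components* of $\mathbf T\subseteq\mathbf V$ are the components of $\mathcal G[\mathbf T]$ under bidirected edges. We call $\mathbf T$ *connected* if it has exactly one. Put $\sigma(b)=2b-1$.

A *response* of $V$ is a counterfactual $V_{\mathbf{pa}}$ that sets all its parents (Balke & Pearl, 1994). The joint value $\omega$ of all responses determines every counterfactual by recursive substitution. A *response model* is any distribution $\mu$ of $\omega$, and it is *positive* if it has full support. It need not respect the bidirected edges of $\mathcal G$. Write

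$$q_{\mathbf T}(\mathbf v)=\mu\big(V_{\mathbf{pa}_V(\mathbf v)}=v_V\text{ for all }V\in\mathbf T\big)=P(\mathbf v_{\mathbf T}\mid do(\mathbf v_{\mathbf V\setminus\mathbf T})).$$

The *data* consist of $q_{\mathbf E}$ for $k\ge1$ *available* sets $\mathbf E$. Thus one distribution covers all values of one intervention set, and $q_{\mathbf V}$ is the observational distribution.

A *query* is $\mathcal Q=P(\mathbf y_*\mid\mathbf x_*)$, where both events are conjunctions of possibly nested counterfactuals and $\mathbf x_*$ is possible. It is *identifiable* if all positive structural causal models (SCMs) compatible with $\mathcal G$ that agree on the data agree on $\mathcal Q$.

Rules 1 and 3 of the calculus, consistency and exclusion, hold for each $\omega$ separately. Rule 2 adds or removes evidence when the corresponding d-separation holds in the AMWN of the variables in the statement. That network consists of their counterfactual ancestors. Each copy of $V$ receives the value of each parent either from a constant or along an arrow from a copy of that parent. Latent nodes join all copies of a variable, and all copies of two variables that share a bidirected edge.

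We allow Rule 2 for arbitrary sets of counterfactuals. A *derivation* may also use any step that is valid in all positive response models.

## 2. The Independence Cost

### 2.1. Supports of Networks

Consider the diagram $X\to Y$ and the derivation $P(y_x)=P(y_x\mid x)=P(y\mid x)$. The second equality holds in every positive response model. The first needs one assumption, that the responses of $X$ and $Y$ are independent. Every use of Rule 2 can be charged to one assumption of this kind.

**Definition 2.1** (Support). The *support* of an AMWN is the set of variables that have a copy in it. For $\mathbf A\subseteq\mathbf V$, the constraint $I(\mathbf A)$ says that the responses of the different c-components of $\mathbf A$ are mutually independent.

Compatible SCMs satisfy every $I(\mathbf A)$. The constraint can be read from a single AMWN with support $\mathbf A$, namely that of all the responses of $\mathbf A$. No AMWN with this support yields more.

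**Lemma 2.2** (Support lemma). *An instance of Rule 2 whose AMWN has support $\mathbf A$ holds in every positive response model satisfying $I(\mathbf A)$.*

**Definition 2.3** (Independence cost). A family $\mathcal A$ of sets *determines* a quantity if any two positive response models that agree on the data and satisfy $I(\mathbf A)$ for all $\mathbf A\in\mathcal A$ agree on that quantity. The *cost* $\kappa(\mathcal Q)$ is the least size of a family that determines $\mathcal Q$.

A derivation is valid in every positive model that satisfies the constraints of its supports. This gives the following.

**Corollary 2.4.** *Every derivation of $\mathcal Q$ from the data applies Rule 2 in AMWNs with at least $\kappa(\mathcal Q)$ different supports.*

Supports do not depend on the values of variables or subscripts. A symbolic application of Rule 2 that covers all such values is therefore charged only once.

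### 2.2. Dependence That a Derivation Cannot Exclude

Say that $\mathbf A$ *splits* $\mathbf T$ if $\mathbf T\subseteq\mathbf A$ and $\mathbf T$ meets at least two c-components of $\mathbf A$. In $Y\leftrightarrow X\leftrightarrow W$, for instance, the only set that splits $\{Y,W\}$ is $\{Y,W\}$ itself.

Let $\mu_0$ be a positive model in which the responses of different variables are mutually independent. A *$\mathbf T$-term* is a product $\prod_{V\in\mathbf T}f_V$, where each $f_V$ depends only on the responses of $V$ and has mean zero under $\mu_0$.

**Lemma 2.5** (Perturbation). *Let $f$ be a linear combination of $\mathbf T$-terms whose sets $\mathbf T$ share a variable. If $\mathbf A$ splits none of these sets and $|\varepsilon|\max|f|<1$, then $(1+\varepsilon f)\mu_0$ is a positive response model satisfying $I(\mathbf A)$.*

Each lower bound below uses perturbations that change the query and preserve the data. A derivation has to exclude all of them.

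## 3. Bounds for the Counterfactual Calculus

### 3.1. Counterfactual Evidence

*Example 1* (Parallel paths). Start from $Y\leftarrow D\to W$. For $i=1,\dots,r$, add

$$Y\leftrightarrow X_i\leftrightarrow X_i'\leftrightarrow W,\qquad M_i\leftrightarrow Y,\qquad M_i,X_i,X_i'\to K_i .$$

There are $n=4r+3$ variables. Let $\Gamma$ be the event that each $K_i$ has the response function that returns $X_i$ when $M_i=0$ and $X_i'$ when $M_i=1$. Eight interventions express $\Gamma$, each giving all the triples $(M_i,X_i,X_i')$ the same value. Consider

$$\mathcal Q_r=P(Y_{D=0}=1\mid W_{D=1}=1,\ \mathbf K=\mathbf 1,\ \Gamma).$$

For $\mathbf m\in\{0,1\}^r$, let $\mathbf L_{\mathbf m}=\{X_i:m_i=0\}$ and $\mathbf R_{\mathbf m}=\{X_i':m_i=1\}$. Given $\Gamma$ and $\mathbf M=\mathbf m$, the event $\mathbf K=\mathbf 1$ says that all these variables equal 1.

In a compatible SCM, $D$ and the $K_i$ are unconfounded, and no bidirected edge joins $\{Y\}\cup\mathbf M\cup\mathbf L_{\mathbf m}$ to $\{W\}\cup\mathbf R_{\mathbf m}$. With $b_{\mathbf m}=P(W=1,\mathbf R_{\mathbf m}=\mathbf 1\mid D=1)$, we get

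$$\mathcal Q_r=\frac{\sum_{\mathbf m}P(Y=1,\mathbf m,\mathbf L_{\mathbf m}=\mathbf 1\mid D=0)\,b_{\mathbf m}}{\sum_{\mathbf m}P(\mathbf m,\mathbf L_{\mathbf m}=\mathbf 1\mid D=0)\,b_{\mathbf m}} .$$

Hence $\mathcal Q_r$ is identifiable from observational data. ∎

This calculation uses a different independence for each summand. No derivation can avoid this, even if it seeks only an approximation for one known data distribution.

**Theorem 3.1** (Exponential lower bound). *In Example 1, fix any $t<2^r$ constraints $I(\mathbf A)$. Consider the positive response models that satisfy them and whose observational and experimental distributions are all uniform. Over these models, $\mathcal Q_r$ takes every value in*

$$\Big(\frac{t}{2^{r+1}},\ 1-\frac{t}{2^{r+1}}\Big).$$

*In particular, $\kappa(\mathcal Q_r)\ge2^{(n-3)/4}$, even if every experiment is available.*

These data identify the query as $1/2$. Yet $o(2^r)$ networks leave nearly the whole interval $[0,1]$ open.

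The source of the difficulty is the number of ways to separate $Y$ from $W$. To make this precise, let $H$ be a graph with $N$ vertices. A diagram has *confounding graph* $H$ if its bidirected edges form $H$, possibly with further isolated vertices.

A *minimal separator* is a set $\mathbf S$ such that at least two components of $H-\mathbf S$ have neighborhood exactly $\mathbf S$. Let $s(H)$ count the minimal separators. Let $\beta(H)$ be the least number of sets that between them split every disconnected vertex set of $H$.

**Theorem 3.2** (Worst case for a confounding graph). *Let $\kappa^*(H)$ be the largest cost of an identifiable query, over all binary diagrams with confounding graph $H$ and all choices of available sets. Then*

$$\frac{2s(H)}{N}\le\beta(H)\le\kappa^*(H)\le\beta(H)+1\le s(H)+1 .$$

*Cost at least $\beta(H)$ occurs for a query with six worlds that is identifiable from observational data, in a diagram with $6N+2|E(H)|+1$ variables.*

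Thus a class of confounding graphs has polynomial worst-case cost exactly when its members have polynomially many minimal separators.

### 3.2. Factual Evidence

The evidence in Example 1 specifies response types. We now turn to evidence that can be observed. For one binary treatment, the identity $P(y_x,x')=P(y_x)-P(y,x)$ is well known (see Shpitser & Pearl, 2009). Applying it to many treatments gives the next example.

*Example 2* (Effect of treatment on the untreated). Take an outcome $Y$, a covariate $C$, and $r$ blocks of variables. Block $i$ has variables $X_{ij},W_{ij},Z_{ij}$ for $j=1,\dots,m$, with edges

$$W_{ij}\to X_{ij}\leftarrow Z_{ij},\qquad X_{ij}\to Y,\qquad W_{im}\leftrightarrow X_{ij},$$
$$Y\leftrightarrow W_{i1}\leftrightarrow\cdots\leftrightarrow W_{im},\qquad Y\leftrightarrow Z_{i1}\leftrightarrow\cdots\leftrightarrow Z_{im}\leftrightarrow C .$$

For each $J\subseteq[r]$, experiment $J$ intervenes on the $X_{ij}$ with $i\in J$. Experiment $[r]$ also intervenes on $C$. There are $n=3rm+2$ variables and $k=2^r$ distributions, including the observational one. The query is

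$$\mathcal Q_{r,m}=P(Y_{\mathbf X=\mathbf 1}=1\mid\mathbf X=\mathbf 0,\ C=1).\qquad∎$$

**Theorem 3.3** (Quasi-polynomial lower bound). *For all $r,m\ge1$, the two-world query of Example 2 is identifiable, and*

$$\kappa(\mathcal Q_{r,m})\ge m^r=\Big(\frac{n-2}{3\log_2k}\Big)^{\log_2k}.$$

*The same holds for its unconditional numerator.*

With $m=k$, the diagram, query and list of experiments have size polynomial in $k$, while every derivation has length at least $k^{\log_2k}$. The exponent $\log_2k$ is optimal up to an additive constant.

**Theorem 3.4** (Quasi-polynomial upper bound). *In a binary diagram, every unconditional query identifiable from $k$ distributions satisfies*

$$\kappa(\mathcal Q)\le2n^{\lfloor\log_2k\rfloor+3}.$$

*The same bound holds for identifiable queries conditioned on factual evidence, provided the observational distribution is available.*

The logarithm comes from a pigeonhole argument. Among more than $k$ terms of an inclusion–exclusion expansion, two must be obtained from the same experiment. The steps used for one of them can then be reused for other terms.

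| Query | Worst-case cost, at least | At most |
|---|---|---|
| Causal effect $P(\mathbf y_{\mathbf x})$ | not studied here | $n^2$ |
| No evidence, or factual evidence | $\big(\frac{n-2}{3\log_2k}\big)^{\log_2k}$ | $2n^{\log_2k+3}$ |
| Counterfactual evidence | $\beta(H)$, which can be $2^{\Omega(n)}$ | $\beta(H)+1$ |

*Table 1.* Independence cost of identifiable queries on binary variables, under the hypotheses of Theorems 3.2–3.4. The first row is a special case of the proof of Theorem 3.4.

## 4. Conclusions

One AMWN suffices for a separation test, but a single identification problem on binary variables can need exponentially many (Theorem 3.1). The worst case is governed by the minimal separators of the confounding graph (Theorem 3.2). With factual evidence and observational data, it falls to a quasi-polynomial governed by the number of experiments (Theorems 3.3 and 3.4).

Better search or stronger algebraic simplification cannot remove these lower bounds. A calculus with short derivations would need a rule that invokes many supports at once, for example by letting the separated sets depend on a summation index.

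## Impact Statement

This work is theoretical. It describes limits on the size of symbolic justifications for counterfactual conclusions.

## A. Proofs for Section 2

**Proof of Lemma 2.2.** Suppose $\mathbf Z_*$ d-separates $\mathbf X_*$ from $\mathbf Y_*$ in their AMWN. Every node is an ancestor of these sets. In that situation, d-separation means that deleting the arrows out of $\mathbf Z_*$ disconnects $\mathbf X_*$ from $\mathbf Y_*$ (Darwiche, 2009, Theorem 4.1).

Let one side consist of the resulting components that meet $\mathbf X_*$, and let the other side be the rest. Arrows out of latent nodes survive the deletion. So all copies of the variables in one c-component of $\mathbf A$ lie on the same side.

Fix values $\mathbf x,\mathbf y,\mathbf z$, and evaluate the network with the constants $\mathbf z$ sent along the deleted arrows. By induction in topological order, this evaluation returns $(\mathbf x,\mathbf y,\mathbf z)$ exactly when the original one does. Each side now uses only the responses of its own variables, and these two sets of responses are independent by $I(\mathbf A)$. Thus $\mu(\mathbf x,\mathbf y,\mathbf z)=g(\mathbf x,\mathbf z)\,g'(\mathbf y,\mathbf z)$, which is the required independence. ∎

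**Proof of Lemma 2.5.** Since $f$ has mean zero, $(1+\varepsilon f)\mu_0$ is a positive distribution. Marginalizing to the responses of $\mathbf A$ removes every term with $\mathbf T\not\subseteq\mathbf A$. Each remaining $\mathbf T$ lies in the c-component of $\mathbf A$ containing the shared variable. The marginal density relative to $\mu_0$ therefore depends on that c-component alone. ∎

## B. Two Tools

### B.1. Reductions

A *reduction* is a sequence of steps of two kinds:

- delete a *sink* of the current set, that is, a variable with no child in it;
- replace a disconnected current set $\mathbf S$ by one of its c-components, which we call a *cut at* $\mathbf S$.

A set is *reachable* from $\mathbf E$ if a possibly empty reduction leads to it (cf. Richardson et al., 2023). Parts (a) and (b) below are the identities of Tian & Pearl (2002).

**Lemma B.1.** *The following hold in positive response models.*

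*(a) If $V$ is a sink of $\mathbf F$, then $q_{\mathbf F\setminus\{V\}}=\sum_{v_V}q_{\mathbf F}$.*

*(b) If the responses of $\mathbf F'\subseteq\mathbf F$ are independent of those of $\mathbf F\setminus\mathbf F'$, then $q_{\mathbf F'}$ is a fixed function of $q_{\mathbf F}$.*

*(c) Suppose $I(\mathbf S)$ holds at every cut of a reduction from $\mathbf E$ to $\mathbf D$. Then for each $\mathbf F\subseteq\mathbf E$, $q_{\mathbf F\cap\mathbf D}$ is a fixed function of $q_{\mathbf F}$.*

*Proof.* In (a), $v_V$ occurs only as the required value of one response.

For (b), order $\mathbf F$ topologically as $V_1,V_2,\dots$, with initial segments $\mathbf F_i$. Part (a) gives each $q_{\mathbf F_i}$. For $V_i\in\mathbf F'$, independence gives $q_{\mathbf F_i}/q_{\mathbf F_{i-1}}=q_{\mathbf F_i\cap\mathbf F'}/q_{\mathbf F_{i-1}\cap\mathbf F'}$. The product of these ratios is $q_{\mathbf F'}$.

For (c), intersect every set of the reduction with $\mathbf F$. Each step becomes trivial or an instance of (a) or (b). ∎

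### B.2. Coordinates

This subsection adapts the parametrizations of Drton & Richardson (2008) and Evans & Richardson (2019), and the perturbation argument of Evans (2018).

Call a response model *Markov* if it satisfies every $I(\mathbf A)$. A *character* $\chi$ is the product of $\sigma(\rho)$ over a set of responses $\rho$. Characters form a basis for the functions of $\omega$. The *scope* of $\chi$ is the set of variables involved, and its *parts* are its factors on the c-components of its scope. It is *connected* if its scope is connected. It is *consistent* if all its responses have the form $V_{\mathbf{pa}_V(\mathbf v)}$ for one assignment $\mathbf v$.

For connected $\chi$ with scope $\mathbf D$, define a coordinate $\theta_\chi$ as follows.

- If $\chi$ is consistent, put $\theta_\chi=q_{\mathbf D}(\mathbf v)$, where $\mathbf v$ matches the subscripts in $\chi$ and gives the sinks of $\mathbf D$ the value 1.
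- Otherwise, put $\theta_\chi=\mathbb E[\chi]$.

The coordinate is *good* if $\chi$ is consistent and $\mathbf D$ is reachable from an available set.

**Lemma B.2.**

*(a) In Markov models, every probability is a polynomial in $\theta$. For connected $\mathbf D$,*
$$q_{\mathbf D}(\mathbf v)=\pm\theta_\chi+\text{lower monomials},\qquad\chi=\prod_{V\in\mathbf D}\sigma(V_{\mathbf{pa}_V(\mathbf v)}).$$
*In each lower monomial the characters are consistent, and their scopes are reachable from $\mathbf D$ and do not cover $\mathbf D$.*

*(b) The vectors $\theta$ of positive compatible SCMs contain a nonempty open set.*

*(c) If the probability of an event $\gamma$ is identifiable, its polynomial contains only good coordinates. Moreover, every character in the expansion of $\mathbf 1_\gamma$ has consistent parts.*

*(d) Positive Markov models that agree on the data agree on every identifiable query.*

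*Proof.* (a) The mean of a character is the product of the means of its parts. So probabilities are polynomials in the connected moments $\mathbb E[\chi]$, and different characters give different monomials.

For consistent $\chi$, expanding the indicators gives $\theta_\chi=\pm2^{-|\mathbf D|}\mathbb E[\chi]$ plus a polynomial in consistent moments of smaller scope. This triangular change of coordinates has a polynomial inverse.

If a sink $V$ of $\mathbf D$ has $v_V=0$, then
$$q_{\mathbf D}(\mathbf v)=q_{\mathbf D\setminus\{V\}}(\mathbf v)-q_{\mathbf D}(\mathbf v\text{ with }v_V=1).$$
Factor the first term over c-components and repeat. This gives the stated expansion.

(b) Fix a connected $\chi$ and $|\varepsilon_\chi|<1$. Put independent fair signs on the edges of a bidirected spanning tree of its scope. Each vertex multiplies its incident signs, and the root also multiplies by a private sign of mean $\varepsilon_\chi$. Each vertex then draws its responses uniformly, subject to its factor of $\chi$ equaling its sign. Variables outside the scope draw theirs uniformly. This compatible SCM has density $1+\varepsilon_\chi\chi$ relative to the uniform model.

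Run these SCMs independently for all connected $\chi$. Let each variable privately choose one of them uniformly and take its responses from it. The result is a positive compatible SCM. Given the choices, its density is the product of $1+\varepsilon_\chi\chi$ over those $\chi$ chosen by their entire scope. Hence $\mathbb E[\chi]=c_\chi\varepsilon_\chi+O(\|\varepsilon\|^2)$ with $c_\chi>0$. The inverse function theorem gives an open set of moments, and so of coordinates.

(c) By (a), the data are polynomials in the good coordinates. By (b), we may vary any other coordinate within an open box while fixing the data. So that coordinate cannot occur in $P(\gamma)$. Good coordinates involve only consistent moments, and different characters give different monomials in the moments. This proves the second claim.

(d) Write the query as $p(\theta,\eta)/p'(\theta,\eta)$, where $\theta$ now lists the good coordinates and $\eta$ the others. Identifiability and (b) give the polynomial identity
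$$p(\theta,\eta)\,p'(\theta,\tilde\eta)=p(\theta,\tilde\eta)\,p'(\theta,\eta).$$
By Lemma B.1(c), positive Markov models with the same data have the same $\theta$. ∎

## C. Proofs for Section 3.1

**Proof of Theorem 3.1.** Let $\mathbf T_{\mathbf m}=\{Y,W\}\cup\mathbf L_{\mathbf m}\cup\mathbf R_{\mathbf m}$. A set that splits $\mathbf T_{\mathbf m}$ has $Y$ and $W$ in different c-components. It therefore contains exactly one of $X_i,X_i'$ for each $i$, and this determines $\mathbf m$. So the set $\mathcal M$ of those $\mathbf m$ for which none of the $t$ sets splits $\mathbf T_{\mathbf m}$ has size at least $2^r-t$.

Let $\mu_0$ be uniform and put

$$f=\sigma(Y_{D=0})\,\sigma(W_{D=1})\sum_{\mathbf m\in\mathcal M}\mathbf 1[\mathbf M=\mathbf m]\prod_{V\in\mathbf L_{\mathbf m}\cup\mathbf R_{\mathbf m}}\sigma(V).$$

Then $|f|\le1$. Expanding the indicators writes $f$ as a combination of terms on sets $\mathbf T_{\mathbf m}\cup\mathbf M'$, with $\mathbf m\in\mathcal M$ and $\mathbf M'\subseteq\mathbf M$. Every $M_i$ is adjacent to $Y$, so a set that splits one of these also splits $\mathbf T_{\mathbf m}$. By Lemma 2.5, $(1+\varepsilon f)\mu_0$ satisfies the $t$ constraints for all $|\varepsilon|<1$.

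The event defining any $q_{\mathbf E}(\mathbf v)$ involves at most one of $Y_{D=0}$ and $W_{D=1}$. Averaging over an uninvolved one shows that the perturbation leaves $q_{\mathbf E}$ uniform.

Condition $\mu_0$ on the evidence of $\mathcal Q_r$. Then $\mathbf M$ and $Y_{D=0}$ are still independent and uniform, and $f=\mathbf 1[\mathbf M\in\mathcal M]\,\sigma(Y_{D=0})$. Therefore

$$\mathcal Q_r=\frac12+\varepsilon\,\frac{|\mathcal M|}{2^{r+1}}.$$

Letting $\varepsilon$ range over $(-1,1)$ proves the theorem. ∎

**Proof of Theorem 3.2.**

*Comparing $\beta$ and $s$.* Let $\mathbf T$ be disconnected, with $a$ and $b$ in different components. The complement of $\mathbf T$ contains an inclusion-minimal set $\mathbf S$ separating $a$ from $b$. This is a minimal separator, and its complement splits $\mathbf T$. Hence $\beta\le s$.

Conversely, for each minimal separator $\mathbf S$, choose two components of $H-\mathbf S$ with neighborhood $\mathbf S$, and let $\mathbf T_{\mathbf S}$ be their union. If $\mathbf A$ splits $\mathbf T_{\mathbf S}$, then $\mathbf A$ misses $\mathbf S$, so both chosen components are components of $H[\mathbf A]$. Either of them determines $\mathbf S$. Thus $\mathbf A$ splits $\mathbf T_{\mathbf S}$ for at most $N/2$ separators, and $\beta\ge2s/N$.

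*Upper bound on $\kappa^*$.* Take a family attaining $\beta(H)$ and add $\mathbf V$. Every disconnected $\mathbf T\subseteq\mathbf V$ is split by some member $\mathbf A$. The constraint $I(\mathbf A)$ divides $\mathbf T$ into smaller, mutually independent sets, each a union of c-components of $\mathbf T$. Induction on $|\mathbf T|$ gives every $I(\mathbf T)$. Lemma B.2(d) now gives $\kappa\le\beta(H)+1$.

*Lower bound on $\kappa^*$.* Put variables $X_1,\dots,X_N$ on the vertices of $H$ and give them a common parent $D$. Add roots $S_i,S_i'$ and the following *gates*:

- $K_i$, with parents $S_i,X_i$;
- $K_i'$, with parents $S_i',X_i$;
- $G_{ij}$, with parents $S_i,S_j'$, for each ordered pair with $i=j$ or $ij\in E(H)$.

Let $\Gamma$ say that every gate has the response function OR. It is expressed in the four worlds that set all $S_i=a$, all $S_i'=b$ and all $X_i=a\oplus b$. The query is the probability, given $\Gamma$, that all $K_i$ and $G_{ij}$ equal 1 under $do(D=0)$ and all $K_i'$ equal 1 under $do(D=1)$.

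Let $L=\{i:S_i=0\}$ and $R=\{j:S_j'=0\}$. The gates $G_{ij}$ require $L$ and $R$ to be disjoint with no edge between them. Call such a pair *admissible*. In compatible SCMs,

$$\mathcal Q=\sum_{(L,R)\text{ admissible}}P(L,R)\,P(\mathbf X_L=\mathbf 1\mid D=0)\,P(\mathbf X_R=\mathbf 1\mid D=1),$$

so $\mathcal Q$ is identifiable from observational data.

Fewer than $\beta(H)$ sets leave some disconnected vertex set of $H$ unsplit. Partition it into an admissible pair $(L,R)$ with both sides nonempty. Perturb the uniform model by

$$f=\prod_{i\in L}\sigma\big((X_i)_{D=0}\big)\prod_{j\in R}\sigma\big((X_j)_{D=1}\big).$$

The constraints hold by Lemma 2.5. No $q_{\mathbf E}$ changes, because its defining event uses only one value of $D$. The query changes by $\varepsilon4^{-N}\sum2^{-|L'|-|R'|}$, summed over admissible pairs with $L'\supseteq L$ and $R'\supseteq R$. This sum is positive, so the family does not determine $\mathcal Q$. ∎

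## D. Proofs for Section 3.2

### D.1. Proof of Theorem 3.3

The denominator is observational, so it suffices to treat the numerator. Write $Y_{\mathbf 1}$ for $Y_{\mathbf X=\mathbf 1}$.

*Identifiability.* For $S\subseteq[r]\times[m]$, let $\mathbf T_S=\{Y,C\}\cup\mathbf X_S\cup\mathbf W_S\cup\mathbf Z_S$. Inclusion–exclusion gives

$$P(Y_{\mathbf 1}=1,\mathbf X=\mathbf 0,C=1)=\sum_S(-1)^{|S|}\sum_{\mathbf w_S,\mathbf z_S}q_{\mathbf T_S}(\mathbf x=\mathbf 1,y=1,c=1,\mathbf w_S,\mathbf z_S).$$

Fix $S$, and let $J$ index the blocks that $S$ does not contain completely. Let $\mathbf D$ be the c-component of $Y$ in $\mathbf T_S$. It contains every complete block and no $X_{ij}$ with $i\in J$. If $J=[r]$, it also omits $C$.

Thus experiment $J$ does not intervene on $\mathbf D$, and every parent of $\mathbf D$ is in $\mathbf D$ or is intervened on. So $q_{\mathbf D}$ is a margin of that experiment.

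The set $\mathbf T_S\setminus\mathbf D$ is a union of c-components of $\mathbf T_S\setminus\{Y\}$, which is ancestral in $\mathcal G$. Lemma B.1 therefore obtains $q_{\mathbf T_S\setminus\mathbf D}$ from observational data. The product of these two factors is $q_{\mathbf T_S}$.

*The perturbation.* For $a\in[m]^r$, let $\mathbf T^a=\{Y,C\}\cup\{Z_{ij}:j\ne a_i\}$. A set that splits $\mathbf T^a$ omits exactly $Z_{ia_i}$ from the $i$th path between $Y$ and $C$, so it determines $a$. Fewer than $m^r$ sets therefore leave some $\mathbf T^a$ unsplit. Fix this $a$.

Under $\mu_0$, let all responses be independent. Each $(X_{ij})_{wz}$ equals 1 with probability $p_z=\frac12+\frac16\sigma(z)$, and all other responses are uniform. Put

$$g_{ij}=\sigma(W_{ij})\sum_{w,z}\sigma(w)\,\frac{(X_{ij})_{wz}-p_z}{1-p_z},$$

$$f=\sigma(Y_{\mathbf 1})\,\sigma(C)\prod_{i=1}^r\Big[\Big(1-\prod_{j=1}^mg_{ij}\Big)\prod_{j\ne a_i}\sigma(Z_{ij})\Big].$$

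Each term in the expansion of $f$ is a $\mathbf T$-term, where $\mathbf T$ consists of $\mathbf T^a$ and all the $W$ and $X$ variables of some blocks. These extra variables are connected to $Y$ within $\mathbf T$. So $\mathbf T$ is also unsplit, and Lemma 2.5 applies for small $\varepsilon\ne0$.

*The data are unchanged.* Under $\mu_0$,

$$\mathbb E[g_{ij}\mid W_{ij}=w,\ Z_{ij}=z,\ X_{ij}=x]=\frac{x-p_z}{1-p_z}.\tag{1}$$

Consider the event defining a probability in experiment $J$. We check that $f$ has conditional mean zero on it.

- If $J=[r]$, the event does not involve $C$, and $\sigma(C)$ averages to zero.
- If $\mathbf x\ne\mathbf 1$, the event does not involve $Y_{\mathbf 1}$, and $\sigma(Y_{\mathbf 1})$ averages to zero.
- Otherwise, some block $i\notin J$ is observed with all $X_{ij}=1$. By (1), its bracket has conditional mean zero. The blocks are conditionally independent, so $f$ does too.

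*The query changes.* The numerator changes by $\varepsilon/4$ times one factor for each block. By (1), the factor of block $i$ is

$$\mathbb E\Big[\Big(\prod_j(1-p_{Z_{ij}})-\prod_j(-p_{Z_{ij}})\Big)\prod_{j\ne a_i}\sigma(Z_{ij})\Big]=\Big(-\frac16\Big)^{m-1}\Big(\frac12+\frac12\Big)\ne0 .$$

So fewer than $m^r$ sets do not determine the query. ∎

### D.2. Proof of Theorem 3.4

The probability of factual evidence is part of the data, so it suffices to treat an identifiable $P(\gamma)$. An impossible event has cost zero. Assume $\gamma$ is possible, and discard conjuncts made true by their own intervention.

Evaluate $\gamma$ by a network of copies, in which each copy receives each parent value from a constant or from a copy of that parent. Keep only the copies constrained by $\gamma$ and their ancestors. Let $\mathbf A$ be the set of variables that have a copy.

Steps 1 and 2 are fixed-domain versions of necessary conditions of the kind used by Correa et al. (2021) and Park & Lee (2026).

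**Step 1: for each $\omega\in\gamma$, all copies of a variable read the same response.**

Suppose this fails for some $\omega$. Let $V$ be the topologically last variable whose copies read two different responses $\rho,\rho'$. For each later variable of $\mathbf A$, set all its unread responses to the complement of the one it reads. The event $\gamma$ still holds.

Now flip $\rho$, $\rho'$ or both. Some copy of $V$ changes. Take a changed copy whose variable is topologically last. It feeds no other copy, since that copy would read a different response and change too. So it is constrained by $\gamma$, and $\gamma$ now fails.

With the other responses fixed, $\mathbf 1_\gamma$ is therefore the indicator of a single value of $(\rho,\rho')$. Its expansion must contain a character involving both responses. This contradicts Lemma B.2(c).

**Step 2: a normal form.**

Call $V\in\mathbf A$ *pinned* if $\gamma$ constrains one of its copies, and *free* otherwise. By Step 1, each pinned variable has a single required value. For an assignment $h$ to the free variables, let $v_V(h)$ be this value if $V$ is pinned, and $h_V$ otherwise.

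The constant mechanisms with values $v(h)$ satisfy $\gamma$. By Step 1, under these mechanisms all copies of $V$ read one response $\rho_V(h)$. As a function of $h$, the subscript entry for a parent $U$ is either constant or equal to $h_U$. In the second case, call the edge $U\to V$ *live* and $V$ a *live child* of $U$. Every free variable has a live child. Moreover,

$$\mathbf 1_\gamma=\sum_h\prod_{V\in\mathbf A}\mathbf 1[\rho_V(h)=v_V(h)].\tag{2}$$

Indeed, the product equals 1 exactly when all copies take the values $v(h)$, and by Step 1 these events partition $\gamma$.

The responses $\rho_V(h)$ determine $h$. Hence $\prod_{V\in\mathbf A}\sigma(\rho_V(h))$ has a nonzero coefficient in (2), and its parts are consistent by Lemma B.2(c). So all edges from a given parent into a given c-component of $\mathbf A$ carry the same function of $h$.

Call $V\in\mathbf A$ *conflicted* if it has a child in its own c-component and this function is not $v_V(h)$. The function is then a constant $c_V$. Let $\mathbf B$ be the set of conflicted variables. Put $\tilde v_V(h)=c_V$ for $V\in\mathbf B$, and $\tilde v_V(h)=v_V(h)$ otherwise.

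For any subset $\mathbf F$ of a c-component of $\mathbf A$, the event that $\rho_V(h)=\tilde v_V(h)$ for all $V\in\mathbf F$ is now one of the events defining $q_{\mathbf F}$.

**Step 3: inclusion–exclusion.**

For $\mathbf Z\subseteq\mathbf B$, let $\mathbf T_{\mathbf Z}$ consist of the variables that have a directed path of live edges, within $\mathbf A\setminus\mathbf Z$, to a pinned variable. Paths of length zero count. Let $\mathcal T$ be the family of these sets, and note that $\mathbf T_\emptyset=\mathbf A$.

Process the factors of (2) in reverse topological order.

- If $V$ is free and none of its live children has been kept, sum over $h_V$. Its factor disappears.
- Otherwise, if $V\notin\mathbf B$, keep its factor.
- Otherwise, use $\mathbf 1[\rho=b]=\mathbf 1[b\ne c_V]+(-1)^{b\oplus c_V}\mathbf 1[\rho=c_V]$. One branch drops the factor. The other keeps it with the value $c_V$.

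Each $\mathbf T\in\mathcal T$ is the set of variables kept on exactly one branch. Hence

$$\mathbf 1_\gamma=\sum_{\mathbf T\in\mathcal T}\ \sum_h\ \pm\prod_{V\in\mathbf T}\mathbf 1[\rho_V(h)=\tilde v_V(h)].\tag{3}$$

In the inner sum, only the free variables of $\mathbf T$ vary. Any other free variable that still occurs is conflicted and is fixed at $1-c_V$. For a given $\mathbf T$, different $h$ give different tuples of responses, because each free member of $\mathbf T$ has a live child in $\mathbf T$.

**Step 4: every c-component of every $\mathbf T\in\mathcal T$ is reachable from an available set.**

Suppose not, and choose an inclusion-maximal $\mathbf T\in\mathcal T$ with an unreachable c-component. Take expectations in (3) and expand by Lemma B.2(a).

Each term $(\mathbf T,h)$ has a leading monomial whose scopes have union $\mathbf T$ and which contains a coordinate that is not good. These monomials differ for different $h$, and the lower monomials do not cover $\mathbf T$.

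Another set $\mathbf T'$ could contribute the same monomial only if $\mathbf T'\supseteq\mathbf T$ and $\mathbf T'$ has an unreachable c-component. Maximality excludes this. So the monomial survives, contradicting Lemma B.2(c).

**Step 5: a small family of constraints.**

Put $\ell=\lfloor\log_2k\rfloor+1$, so that $2^\ell>k$. Call $\mathbf Z\subseteq\mathbf B$ *small* if $|\mathbf Z|\le\ell$. For each small $\mathbf Z$ and each c-component $\mathbf D$ of $\mathbf T_{\mathbf Z}$, fix an available set and a reduction from it to $\mathbf D$.

Let $\mathcal A$ contain the sets $\mathbf T_{\mathbf Z}$ for small $\mathbf Z$, together with all sets at which these reductions cut. Each small set contributes at most $1+n(n-1)\le n^2$ members. Thus

$$|\mathcal A|\le n^2\sum_{j\le\ell}\binom{|\mathbf B|}{j}\le2n^{\ell+2}.\tag{4}$$

It remains to show that $\mathcal A$ determines $P(\gamma)$.

Partition each $\mathbf T\in\mathcal T$ into *pieces*. Two variables share a piece if they share a c-component of $\mathbf T_{\mathbf Z}$ for every small $\mathbf Z\subseteq\mathbf B\setminus\mathbf T$. All these sets $\mathbf T_{\mathbf Z}$ contain $\mathbf T$.

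The constraints $I(\mathbf T_{\mathbf Z})$ make the pieces mutually independent, since a common refinement of partitions with independent blocks has independent blocks. Taking $\mathbf Z=\emptyset$ shows that each piece lies in one c-component of $\mathbf A$. By (3) and Step 2, it suffices to determine $q_{\mathbf F}$ for every piece $\mathbf F$ of every $\mathbf T\in\mathcal T$.

**Step 6: the pigeonhole argument.**

We use downward induction on $|\mathbf T|$. Let $\partial\mathbf T$ consist of the members of $\mathbf B\setminus\mathbf T$ that are pinned or have a live child in $\mathbf T$. A variable outside $\mathbf B$ that is pinned or has a live child in $\mathbf T$ belongs to $\mathbf T$. Following live paths backwards therefore gives

$$\mathbf T=\mathbf T_{\mathbf B\setminus\mathbf T}=\mathbf T_{\partial\mathbf T}.$$

If $\partial\mathbf T$ is small, the pieces of $\mathbf T$ are its c-components. Their fixed reductions determine them by Lemma B.1(c).

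Otherwise, choose $\mathbf J\subseteq\partial\mathbf T$ with $|\mathbf J|=\ell$, and let $\mathbf F$ be a piece of $\mathbf T$. For each $\mathbf Z\subseteq\mathbf J$, let $\mathbf D_{\mathbf Z}$ be the c-component of $\mathbf T_{\mathbf Z}$ containing $\mathbf F$. Since $2^\ell>k$, there are distinct $\mathbf Z,\mathbf Z'\subseteq\mathbf J$ for which the fixed reductions to $\mathbf D_{\mathbf Z}$ and $\mathbf D_{\mathbf Z'}$ start from the same available set $\mathbf E$. Name them so that $\Delta=\mathbf Z'\setminus\mathbf Z$ is nonempty.

Put $\mathbf T'=\mathbf T_{(\mathbf B\setminus\mathbf T)\setminus\Delta}$. Because $\Delta\subseteq\partial\mathbf T$,

$$\mathbf T'\supsetneq\mathbf T,\qquad\mathbf T'\cap\mathbf B=(\mathbf T\cap\mathbf B)\cup\Delta.$$

The pieces of $\mathbf T'$ are defined by a subset of the conditions used for $\mathbf T$, so one of them, $\mathbf F'$, contains $\mathbf F$. By induction, $q_{\mathbf F'}$ is determined.

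Since $\mathbf Z\subseteq\mathbf B\setminus\mathbf T'$, we have $\mathbf F'\subseteq\mathbf D_{\mathbf Z}\subseteq\mathbf E$. Apply Lemma B.1(c) to the reduction from $\mathbf E$ to $\mathbf D_{\mathbf Z'}$. This determines $q_{\mathbf F''}$ for $\mathbf F''=\mathbf F'\cap\mathbf D_{\mathbf Z'}$, a set that contains $\mathbf F$.

The set $\mathbf D_{\mathbf Z'}$ misses $\Delta$, so no member of $\mathbf F''\setminus\mathbf T$ is conflicted. Each such member is therefore free and has no live child in $\mathbf T$. Its edges into $\mathbf F''$ are all live, because it is not conflicted and $\mathbf F''$ lies in one c-component of $\mathbf A$. So it has no child in $\mathbf F''\cap\mathbf T$.

Summing out $\mathbf F''\setminus\mathbf T$ in reverse topological order now determines $q_{\mathbf F''\cap\mathbf T}$. The responses of $\mathbf F$ are independent of those of the rest of $\mathbf T$, so Lemma B.1(b) determines $q_{\mathbf F}$.

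This completes the induction, and (4) gives the theorem. For a causal effect $P(\mathbf y_{\mathbf x})$ no variable is conflicted, and (4) gives the bound $n^2$ in Table 1. ∎
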